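\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\MinVar}{\ensuremath{\mathsf{MinVar}}}
\newcommand{\Search}{\ensuremath{\mathsf{Search}}}
\newcommand{\Test}{\ensuremath{\mathsf{Test}}}
\newcommand{\Spread}{\ensuremath{\mathsf{Spread}}}
\newcommand{\Grow}{\ensuremath{\mathsf{Grow}}}
\newcommand{\EV}{\mathsf{EV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Objs}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mparagraph}[1]{\par\smallskip\noindent\textbf{#1.}\quad}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title{Selecting Data to Clean with a Variance Oracle:\\
An $O(n^{1/4+\epsilon})$-Approximation for Every Query Function}
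\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sintos, Agarwal, and Yang asked which of $n$ uncertain values a fact-checker should clean, within a budget, to minimize the expected variance of a query. For independent errors, and with an oracle for the expected variance, they obtained a worst-case approximation ratio of $O(\sqrt n\log n)$ by submodular optimization. We give a deterministic polynomial-time algorithm with ratio $O(n^{1/4+\epsilon})$ under the same assumptions, for every query function and arbitrary cleaning costs. The exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture. The oracle, which may be \#P-hard to implement, can be replaced by evaluations of a bounded query at the price of an additive error. Our algorithm applies to any coverage function that is to be minimized under a knapsack lower bound, and it needs only value queries. For general submodular functions, ratios substantially below $\sqrt n$ are impossible in this model. The exponent $1/4$ was previously known for explicitly listed set systems, whereas the set system behind a query can be exponentially large.
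\end{abstract}

\section{Introduction}\label{sec:intro}

A fact-checker who doubts the numbers behind a claim can usually verify only a few of them. Sintos, Agarwal, and Yang~\cite{SAY} turned the choice of these few into an optimization problem, \MinVar. A measure of the claim's quality is a function $f$ of $n$ uncertain values, and the goal is to spend a cleaning budget so that the expected remaining variance of $f$ is as small as possible. The difficulty is that a value may be worth cleaning only together with others.

\begin{example}\label{ex:intro}
Suppose that crime went up ($X_i=1$) or down ($X_i=-1$) in each of $n$ cities, independently and with equal probability. The truth of the claim ``cities 1 and 2 moved in the same direction'' is $(1+X_1X_2)/2$. Cleaning one of the two values tells us nothing about it, while cleaning both settles it. Here all the variance sits in one interaction, that of the pair $\{1,2\}$.

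Now take the claim ``crime went up everywhere.'' Its truth is
\[
\mathbf 1[X_1+\dots+X_n\ge n]=2^{-n}\sum_{A\subseteq\{1,\dots,n\}}\ \prod_{i\in A}X_i ,
\]
and each of the $2^n-1$ nonempty groups of cities carries part of the variance. Even for a threshold on a sum, an algorithm cannot afford to list the interactions.
\end{example}

The main theorem of~\cite{SAY} (Theorem 3.7) avoids such a list. It assumes that errors are independent and that the expected variance $\EV(T)$ left after cleaning a given set $T$ can be computed. It then shows that the objective is submodular and applies algorithms of Iyer and Bilmes~\cite{IB}. The resulting ratio is $O(1/(1-\kappa))$ for curvature $\kappa<1$, and $O(\sqrt n\log n)$ for $\kappa=1$. The latter case already occurs for the first claim in Example~\ref{ex:intro}. Submodularity alone cannot give much more. Svitkina and Fleischer~\cite{SF} proved that, with polynomially many value queries, a monotone submodular function cannot be minimized under a cardinality lower bound within a factor $o(\sqrt{n/\log n})$.

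\mparagraph{Our contributions}
We show that this barrier does not apply to \MinVar. Let $b\le n$ be the largest number of objects that the budget can pay for, and fix $\epsilon>0$.
\begin{itemize}
\item Under the assumptions of~\cite{SAY}, \MinVar\ has a deterministic polynomial-time $O(b^{1/4+\epsilon})$-approximation (Theorem~\ref{thm:main}). The query function and the costs are arbitrary, and the budget is never exceeded.
\item For $f$ with values in $[0,1]$, it is enough to sample the data and evaluate $f$. We get the same ratio with an additive error $\eta$, in time polynomial in $1/\eta$ (Theorem~\ref{thm:sample}). This covers claims that refer to any number of objects.
\item The exponent $1/4$ cannot be lowered under the Hypergraph Dense versus Random conjecture (Theorem~\ref{thm:hard}).
\end{itemize}

We start from the classical fact that the remaining variance is a coverage function of the uncleaned objects. This makes \MinVar\ a weighted form of Minimum $k$-Union, for which Chlamt\'a\v{c}, Dinitz, and Makarychev~\cite{CDM} gave an $O(n^{1/4+\epsilon})$-approximation. Their algorithm enumerates the covered elements and reads their neighborhoods. In our setting those elements are the interactions of Example~\ref{ex:intro}, so it cannot be run. Our main technical result is an algorithm that reaches the same exponent without ever seeing an element. To our knowledge, no exponent below $1/2$ was known for coverage functions given by a value oracle. Section~\ref{sec:related} describes the ideas we take from earlier work.

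\section{Model}\label{sec:model}

We first recall the optimization problem of~\cite{SAY}, and then the query functions that arise from claims.

\subsection{Problem Definition}

The objects are $\Objs=\{1,\dots,n\}$. The true value of object $i$ is a random variable $X_i$, and paying $c_i\ge0$ reveals it. Throughout, $X_1,\dots,X_n$ are mutually independent, and the query function satisfies $\E[f(\X)^2]<\infty$. For a vector $v$ and a set $S$ we write $v(S)=\sum_{i\in S}v_i$. Given a budget $C$, the problem is
\[
\textbf{(\MinVar)}\qquad
\min_{T\subseteq\Objs}\ \EV(T)=\E\big[\Var[f(\X)\mid \X_T]\big]
\qquad\text{subject to } c(T)\le C .
\]
Let $\OPT$ be the optimal value and $b=\max\{|T|:c(T)\le C\}$. We assume $C>0$ and $b\ge1$, since otherwise it is optimal to clean exactly the objects of cost zero. Costs and oracle answers are rational numbers, and their bit lengths count toward the input size.

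\subsection{Application in Fact Checking}\label{sec:model:check}

In the framework of Wu et al.~\cite{Wu}, used in~\cite{SAY}, a claim is compared with a set $\mathcal Q$ of perturbed claims. Write $\Delta_q(\X)$ for the strength of $q\in\mathcal Q$ relative to the original claim. Let $s_q\ge0$ be weights that sum to $1$. Fairness, uniqueness, and robustness are measured, respectively, by
\[
\mathsf{bias}=\sum_{q}s_q\Delta_q(\X),\qquad
\mathsf{dup}=\sum_q\mathbf 1[\Delta_q(\X)\ge0],\qquad
\mathsf{frag}=\sum_q s_q\min\{\Delta_q(\X),0\}^2 .
\]
Any of the three can serve as $f$.

\section{Algorithms}\label{sec:algos}

Section~\ref{sec:coverage} describes the structure of the objective and the two operations through which we use it. Section~\ref{sec:search} gives the central procedure, which ignores costs. Section~\ref{sec:general} brings in the costs and states the theorems, and Section~\ref{sec:check} applies them to claims. All proofs not given here are in the appendix.

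\subsection{Coverage Objectives}\label{sec:coverage}

As in~\cite{SAY}, we work with the objects that are left uncleaned. Put $g(S)=\EV(\Objs\setminus S)$. A set function is a \emph{coverage function} if it has the form $S\mapsto\mu(E_S)$, where $\mu$ is a nonnegative measure on a finite set $\Omega$, each $E_i$ is a subset of $\Omega$, and $E_S=\bigcup_{i\in S}E_i$. Such a function is monotone, subadditive, and submodular. The next lemma is a standard consequence of the Hoeffding decomposition~\cite{Hoeffding,ES,Sobol}.

\begin{lemma}\label{lem:coverage}
The function $g$ is a coverage function.
\end{lemma}

The set $\Omega$ will appear only in the analysis. Write $g(S\mid Z)=g(S\cup Z)-g(Z)$, and omit braces around singletons. The \emph{overlap} of an object $j$ with a set $S$, outside $Z$, is
\[
I(j,S\mid Z)=g(j\mid Z)-g(j\mid Z\cup S)=\mu\big((E_j\cap E_S)\setminus E_Z\big).
\]
To treat exact and sampled values together, we say that we have \emph{$\delta$-access} to $g$ if we can perform the following operations.
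\begin{itemize}
\item \emph{Estimate.} Compute numbers $\tilde g(S\mid Z)$ and $\tilde I(j,S\mid Z)$ that are at least the true values and exceed them by at most $\delta$. A repeated request gets the same answer. We write $\tilde g(S)$ when $Z=\emptyset$.
\item \emph{Minimize.} Given disjoint sets $P,Z$ and weights $w\ge0$, find $S\subseteq P$ that minimizes $g(S\mid Z)-w(S)$ up to an additive $\delta$. We call $S$ a \emph{near-minimizer}. Comparison with $\emptyset$ shows that $g(S\mid Z)\le w(S)+\delta$.
\end{itemize}
An oracle for $\EV$ gives $0$-access in deterministic polynomial time, since the second operation is submodular minimization~\cite{IFF}. Sampling gives approximate access.

\begin{lemma}\label{lem:sample}
Let $\delta,\xi\in(0,1)$. Suppose that $f$ takes values in $[0,1]$, and that we can sample $\X$ and evaluate $f$. After drawing $\poly(n,1/\delta,\log(1/\xi))$ samples we have $\delta$-access to $g$ with probability at least $1-\xi$. Each operation takes $\poly(n,1/\delta,\log(1/\xi))$ steps and evaluations of $f$.
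\end{lemma}

\subsection{Finding Objects to Leave Uncleaned}\label{sec:search}

Fix an integer $N\ge2$ and $0<\epsilon\le1/2$, and set
\begin{equation}\label{eq:params}
\ell=\lceil\log_2N\rceil+2,\qquad
d=\lceil\log_2(1/\epsilon)\rceil+1,\qquad
\alpha=\big\lceil2^{10}\ell^4N^{1/4+\epsilon}\big\rceil,\qquad
\rho=12d\ell\alpha .
\end{equation}
In this subsection $g$ is any coverage function on a set $U$ of at most $N$ objects, with $g(i)\le1$ for all $i\in U$. We have $\delta$-access to $g$ with $\delta\le N^{-3}/2$, and we are given an integer $1\le k\le|U|$. A set $S\subseteq U$ is \emph{good} if
\[
1\le|S|\le k\qquad\text{and}\qquad g(S)\le\rho|S|/k .
\]
The procedure \Search\ will find a good set whenever some $R\subseteq U$ has $|R|=k$ and $g(R)\le1$.

If $k\le\alpha$, every singleton is good and \Search\ returns one. So assume $k>\alpha$, and put $\lambda=\alpha/k$ and $\lambda_a=2^a\lambda$. Then $1/N\le\lambda<1$, $\lambda_\ell\ge4$, and $\delta\le\lambda/4$.

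\mparagraph{The idea}
Since $g(R)$ is small, the objects of $R$ overlap heavily. We start from one of them, move to the objects that overlap it, then to the objects that overlap those, and so on. Two things can spoil this walk. A set may cover too little to lead anywhere, or it may overlap too many objects. In both cases we \emph{absorb} it into a set $Z$ and from then on measure everything outside $E_Z$. Absorbing turns out to be cheap, so if $Z$ reaches size $k$ we are done. Otherwise the walk produces a new universe, and we recurse on it. A suitable score of the universe is roughly squared at each level, so $d$ levels suffice.

\mparagraph{The procedure}
A \emph{state} is a pair $(W,Z)$ of disjoint subsets of $U$ with $W\ne\emptyset$. \Search\ builds a tree of states with root $(U,\emptyset)$ and processes every state of depth $0,\dots,d-1$. It stops at its first output. If there is none, it \emph{fails}.

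To process $(W,Z)$, put $m=|W|$ and initialize $Z'=Z$. Write $h(S)=g(S\mid Z')$ and $I(j,S)=I(j,S\mid Z')$ for the current $Z'$, with estimates $\tilde h$ and $\tilde I$. To \emph{absorb} $S$ means to add it to $Z'$, discard the current pass through the steps below, and begin a new pass at Step 1. The number $m$ does not change.
\begin{enumerate}
\item If $|Z'|\ge k$, output any $k$ objects of $Z'$. Otherwise, if some $i\in W\setminus Z'$ has $\tilde h(i)\le2\lambda$, absorb $\{i\}$ as a \emph{cheap} set.
\item Partition $W\setminus Z'$ into \emph{classes} $V_p=\{i:p/2<\tilde h(i)\le p\}$, for $p\in\{\lambda_1,\dots,\lambda_\ell\}$. Note that
\begin{equation}\label{eq:class}
p/4\le h(i)\le p\qquad\text{for all }i\in V_p .
\end{equation}
\item For each class $V=V_p$, put $D=mp/\alpha$. For each \emph{seed} $i\in V$, compute vectors $x^1,x^2,\ldots\in[0,1]^V$ as follows. Let $x^1=\Spread(\{i\},p)$. As long as $r<2\ell$ and $x^r(V)\le k$, let $x^{r+1}=\Grow(x^r)$.
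\item Create a child $(W',Z')$ for each nonempty class $W'$. Also create one for each set $W'=\{j:x_j\ge\theta\}$, where $x$ is a vector from Step 3 and $\theta$ is a positive entry of $x$. Run \Test\ on $W$, on $Z'$, and on every $W'$.
\end{enumerate}
The three subroutines are defined next. The first two refer to the current $V$ and $D$.
\begin{description}
\item[$\Spread(S,w)$,] for $S\subseteq V$ and $w\ge\lambda$. If $S=\emptyset$, return the zero vector. If $\sum_{j\in V}\tilde I(j,S)>Dw|S|$, absorb $S$ as a \emph{popular} set. Otherwise return the vector with entries $\min\{1,\tilde I(j,S)/w\}$, $j\in V$. Its entries sum to at most $D|S|$.

\item[$\Grow(x)$,] for $x\in[0,1]^V$ with $x(V)\le k$. Write $x=\sum_P t_P\mathbf 1_P$ as a convex combination of indicator vectors of at most $N+1$ sets $P\subseteq V$, each of size at most $k$.\footnote{This is systematic sampling~\cite{Madow}. Lay half-open intervals of lengths $x_j$ end to end in $[0,k)$, starting at $0$. For uniform $u\in[0,1)$, take the objects whose intervals meet $u+\mathbb Z$. Object $j$ is taken with probability $x_j$, and the at most $N+1$ outcomes can be listed with their probabilities.} For each $P$ do the following. For $a=0,\dots,\ell-1$, let $S_a$ be a near-minimizer of $h(S)-\lambda_a|S|$ over $S\subseteq P$, and let $S_\ell=P$. If $S_0\neq\emptyset$, absorb $S_0$ as a cheap set. Otherwise put
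\[
y^P=\frac1\ell\sum_{a=1}^{\ell}\Spread(S_a,\lambda_a).
\]
Finally, return $\sum_Pt_Py^P$.

\item[$\Test(Q)$,] for $Q\subseteq U$. Split $Q$ into $\lceil|Q|/k\rceil$ blocks of size at most $k$. In each block find a near-minimizer of $g(S)-2\lambda|S|$, and output it if it is nonempty.
\end{description}

\mparagraph{Analysis}
The first lemma does not depend on the existence of $R$. Its proof charges each popular set to the drop that it causes in the marginal values of the objects of $W$.

\begin{lemma}\label{lem:sound}
\Search\ performs $N^{O(d)}$ operations, and any set that it outputs is good.
\end{lemma}

For the next two lemmas, suppose that $R$ exists and that \Search\ nevertheless fails. Put $\sigma(Q)=\lambda|R\cap Q|$, so that $\sigma(Q)\le\sigma(U)=\alpha$. In every tested block $B$ the empty set is a near-minimizer. Comparing it with $R\cap B$ gives $0\le1-2\sigma(B)+\delta$, and so $\sigma(B)\le1$. Hence
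\begin{equation}\label{eq:test}
\sigma(Q)\le\lceil|Q|/k\rceil<1+|Q|/k\qquad\text{for every tested set }Q .
\end{equation}
Each step of the walk multiplies the total mass by at most $D$. For a suitable seed, the mass on $R$ grows at a guaranteed rate.

\begin{lemma}\label{lem:growth}
Let $(W,Z)$ be a processed state with $\sigma(W)\ge2$, and put $\beta=\sigma(W)/(64\ell^2)$. In its last pass there are a class $V=V_p$ with $\sigma(V)\ge\sigma(W)/(2\ell)$ and a seed in $V$ such that every vector $x^r$ computed from that seed satisfies
\[
x^r(V)\le D^r\qquad\text{and}\qquad\lambda\,x^r(R\cap V)\ge p\beta^r .
\]
\end{lemma}

Define the \emph{score} of a state by
\[
\Psi(W,Z)=\frac{\alpha\,\sigma(W)^2}{|W|\,\pi(W,Z)},
\qquad\text{where}\quad
\pi(W,Z)=\max\Big\{\frac1\alpha,\ \max_{i\in W}g(i\mid Z)\Big\}.
\]
Let $\Gamma=2^{28}\ell^{10}$. Call a state \emph{promising} if $\sigma(W)\ge2$ and $\Psi(W,Z)\ge\Gamma$.

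\begin{lemma}\label{lem:score}
(a) The root has a promising child with score at least $\Gamma N^{4\epsilon}$.
(b) Every processed promising state with score $\Psi$ has a promising child with score at least $\Psi^2/\Gamma$.
\end{lemma}

By Lemma~\ref{lem:score}, some state at depth $d$ has $\Psi/\Gamma\ge N^{4\epsilon2^{d-1}}\ge N^4$. On the other hand, $\sigma\le\alpha$ and $\pi\ge1/\alpha$, so every score is at most $\alpha^4<k^4\le N^4$. This contradiction, together with Lemma~\ref{lem:sound}, proves the following.

\begin{lemma}\label{lem:search}
If some $R\subseteq U$ has $|R|=k$ and $g(R)\le1$, then \Search\ outputs a good set.
\end{lemma}

\subsection{General Query Functions and Costs}\label{sec:general}

We return to \MinVar. One submodular minimization shrinks the candidates for cleaning to $O(b)$ objects. We then remove good sets from the candidates until they fit the budget. Done naively, this would lose a factor that depends on the spread of the costs. To avoid that, we first remove a prefix of the expensive candidates that is sure to contain an object cleaned by the optimum.

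\begin{lemma}\label{lem:costs}
Let $N=3b+2$, take the parameters~\eqref{eq:params}, and put $\rho^*=3\rho\ell^2$. Given $\tau>0$ and $\delta$-access to $g$ with $\delta\le\tau/N^3$, we can compute a set $T$ with $c(T)\le C$ in $\poly(n)+N^{O(d)}$ operations. If $\tau\ge\OPT$, then $\EV(T)\le\rho^*\tau$.
\end{lemma}

Here $\rho^*=O(d\ell^7N^{1/4+\epsilon})$, and for fixed $\epsilon$ the logarithms disappear when we use $\epsilon/2$ in place of $\epsilon$. Trying polynomially many values of $\tau$ gives our main result.

\begin{theorem}\label{thm:main}
Fix $0<\epsilon\le1/2$. For independent $X_i$, any query function, and any costs, \MinVar\ has a deterministic algorithm with approximation ratio
\[
O(b^{1/4+\epsilon})\le O(n^{1/4+\epsilon})
\]
that accesses $f$ and $\X$ only through an oracle for $\EV$. Its running time and number of oracle calls are at most $(2b)^{O(\log(1/\epsilon))}$ times a fixed polynomial in the input size.
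\end{theorem}

The proof uses nothing about $g$ except that it is a coverage function. Thus any coverage function given by a value oracle can be minimized subject to $c(S)\ge\overline C$ within a factor $O(n^{1/4+\epsilon})$ in polynomial time. When the curvature is low, the bound $O(1/(1-\kappa))$ of~\cite{SAY} may be the smaller one; running both algorithms gives the minimum of the two ratios.

Computing $\EV$ is \#P-hard for some query functions, as noted in~\cite{SAY}. Lemma~\ref{lem:sample} lets us do without it.

\begin{theorem}\label{thm:sample}
Fix $0<\epsilon\le1/2$. Suppose that the $X_i$ are independent, that $f$ takes values in $[0,1]$, and that we can sample $\X$ and evaluate $f$. Given $\eta,\xi\in(0,1)$, with probability at least $1-\xi$ we can find a set $T$ with
\[
c(T)\le C\qquad\text{and}\qquad\EV(T)\le O(b^{1/4+\epsilon})\cdot\OPT+\eta ,
\]
in time polynomial in the input size, $1/\eta$, and $\log(1/\xi)$.
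\end{theorem}

\mparagraph{Tightness}
In Minimum $k$-Union we are given $n$ sets and must choose $k$ of them with the smallest union. Chlamt\'a\v{c} et al.~\cite[Section 1.3]{CDM} show that their Hypergraph Dense versus Random conjecture (Conjecture 1.5 there) has the following consequence. For every $\epsilon>0$, this problem has no polynomial-time $O(n^{1/4-\epsilon})$-approximation, even when the set sizes are bounded by a constant depending on $\epsilon$. A direct reduction carries this over.

\begin{theorem}\label{thm:hard}
Under that conjecture, \MinVar\ has no polynomial-time $O(n^{1/4-\epsilon})$-approximation for any $\epsilon>0$. This holds even for unit costs, independent uniform variables with supports of constant size, and $\EV$ computable in polynomial time.
\end{theorem}

\subsection{Application in Fact Checking}\label{sec:check}

Suppose that each claim refers to at most $\omega$ objects and that each $X_i$ takes at most $\nu$ values. For claims computable in $O(\omega)$ time, \cite[Theorem 3.8]{SAY} computes $\EV$ for all three measures of Section~\ref{sec:model:check} in time $O(|\mathcal Q|^2\nu^{3\omega}\omega+n)$. For constant $\omega$, Theorem~\ref{thm:main} therefore gives a polynomial-time $O(b^{1/4+\epsilon})$-approximation for fairness, uniqueness, and robustness.

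Theorem~\ref{thm:sample} needs no bound on $\omega$. Suppose only that $\X$ can be sampled and each $\Delta_q$ evaluated in polynomial time. Apply the theorem to $\mathsf{dup}/|\mathcal Q|$ with error $\eta/|\mathcal Q|^2$. This gives expected variance at most $O(b^{1/4+\epsilon})\OPT+\eta$ for uniqueness, in time polynomial in the input size and $1/\eta$. If $|\Delta_q|\le H$ for all $q$, then $\mathsf{bias}\in[-H,H]$ and $\mathsf{frag}\in[0,H^2]$. Rescaling gives the same guarantee for these two measures, in time that is also polynomial in $H$.

\section{Related Work}\label{sec:related}

The problem, its submodularity, and the passage to uncleaned objects are due to Sintos et al.~\cite{SAY}. Their guarantee comes from general submodular optimization~\cite{IB}, where the lower bound of~\cite{SF} applies. Theorem~\ref{thm:main} shows that coverage functions escape this lower bound by a polynomial factor. For maximization, Filmus, Schwartz, and Smal~\cite{FSS} separate the two classes by a constant factor.

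The closest algorithmic work is on Minimum $k$-Union with an explicit set system. An $O(\sqrt n)$-approximation appears in~\cite{CDKKR}. The $O(n^{1/4+\epsilon})$-approximation of~\cite{CDM} builds on the log-density method of Bhaskara et al.~\cite{BCCFV}, and we owe several ideas to it. \Grow\ plays the role of its backbone step, and \Test\ that of its least-expanding-set routine. Absorbing popular sets corresponds to paying once for all elements of high degree, and our Lemma~\ref{lem:prune} is a variant of Claim 3.2 of~\cite{CDM}. The steps of that algorithm that guess an element are not available with a value oracle. We use instead the overlaps of a single object, controlled by the second-moment inequality of Chung and Erd\H{o}s~\cite{CE}, and we replace its fixed caterpillar by a recursion on the universe.

One could try to recover the set system first. Chakrabarty and Huang~\cite{CH} do so with $O(n|\Omega|)$ value queries, which is efficient when there are few interactions, for example for claims of constant width. Badanidiyuru et al.~\cite{BDFKNR} show that every coverage function is close to one with polynomially many elements, but they obtain it by sampling from $\Omega$. Our algorithm needs neither a reconstruction nor a sketch.

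In sensitivity analysis, $g(S)$ is the unnormalized total Sobol' index of $S$~\cite{Sobol}, and the estimator in Lemma~\ref{lem:sample} is Jansen's~\cite{Jansen}. For Boolean functions it is the influence of $S$. Blais et al.~\cite{BCELR} combine sampled influences with approximate submodular minimization to test juntas. They allow a constant factor more variables, which in our terms exceeds the budget. The first step in the proof of Lemma~\ref{lem:costs} is the same bicriteria argument, which also appears in~\cite{HKPS,SF,SAY}.

\section{Conclusion and Future Work}

With independent errors, an oracle for the expected variance suffices to approximate \MinVar\ within $O(n^{1/4+\epsilon})$, and the exponent is conditionally optimal. Our results are theoretical. The constants in~\eqref{eq:params} are large, and we have not compared the algorithm experimentally with the greedy methods of~\cite{SAY}.

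We leave three questions open. Can a ratio of $n^{1/4}\poly(\log n)$ be reached in polynomial time? What ratio is possible with polynomially many oracle calls and unlimited computation? What can be guaranteed for correlated errors, where Lemma~\ref{lem:coverage} no longer holds?

\section{Appendix}

We will twice use the following fact. If at most $N$ numbers $v_1\ge v_2\ge\dots\ge0$ have sum $\Sigma>0$, then
\begin{equation}\label{eq:harmonic}
u\,v_u\ge\Sigma/\ell\qquad\text{for some index }u .
\end{equation}
Otherwise their sum would be less than $(\Sigma/\ell)(1+\ln N)\le\Sigma$.

\subsection{Missing proofs for coverage objectives}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Let $\mathsf P_i$ be the operator that averages a square-integrable function over $X_i$. By independence, the $\mathsf P_i$ are commuting orthogonal projections. Hence the functions
\[
f_A=\prod_{i\in A}(\mathrm{Id}-\mathsf P_i)\prod_{i\notin A}\mathsf P_i\,f,\qquad A\subseteq\Objs,
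\]
are pairwise orthogonal and sum to $f$. Moreover, $\E[f\mid\X_{\Objs\setminus S}]=\prod_{i\in S}\mathsf P_if=\sum_{A\cap S=\emptyset}f_A$. Therefore
\[
g(S)=\E\Big[\big(f-\E[f\mid\X_{\Objs\setminus S}]\big)^2\Big]=\sum_{A\cap S\ne\emptyset}\E[f_A^2].
\]
Take $\Omega=2^{\Objs}$, $\mu(\{A\})=\E[f_A^2]$, and $E_i=\{A:i\in A\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\X'$ be an independent copy of $\X$. Let $\X^S$ agree with $\X'$ on $S$ and with $\X$ elsewhere. Given $\X_{\Objs\setminus S}$, the values $f(\X)$ and $f(\X^S)$ are independent and identically distributed, so
\[
g(S)=\tfrac12\E\big[(f(\X)-f(\X^S))^2\big]\le1 .
\]
Put $\delta_0=\delta/(8n)$. Draw $O((n+\log(1/\xi))/\delta_0^2)$ pairs $(\X,\X')$ once, and let $\hat g(S)$ be the corresponding empirical mean. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$ we have $|\hat g(S)-g(S)|\le\delta_0$ for all $2^n$ sets $S$. Assume this event.

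Each quantity to be estimated is a signed sum of at most four values of $g$. Evaluate it with $\hat g$ and add $4\delta_0$. The error then lies in $[0,8\delta_0]\subseteq[0,\delta]$.

For minimization, every object with $w_j>1$ belongs to all minimizers. We put these objects into the answer and move them from $P$ to $Z$. Now $\phi(S)=g(S\mid Z)-w(S)$ is submodular, with marginal values in $[-1,1]$. Its Lov\'asz extension $\bar\phi(x)=\int_0^1\phi(\{j:x_j\ge\theta\})\,d\theta$ is convex on $[0,1]^P$. A subgradient $v$ at $x$ is given by the marginal values of $\phi$ along a nonincreasing ordering of the coordinates of $x$~\cite{Lovasz}. Using $\hat g$ we get a vector $\hat v$ with $\|\hat v-v\|_\infty\le2\delta_0$ and $\|\hat v\|_2^2\le4n$.

Let $J=\lceil4n/\delta\rceil^2$ and $\zeta=1/(2\sqrt J)$. Run projected gradient descent~\cite{Zinkevich}: start at $x^1=0$, and let $x^{t+1}$ be the projection of $x^t-\zeta\hat v^t$ onto the cube. Let $x^*$ be the indicator vector of a minimizer of $\phi$. Then
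\[
\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\zeta\langle\hat v^t,x^t-x^*\rangle+4n\zeta^2 .
\]
Summing gives $\sum_{t\le J}\langle\hat v^t,x^t-x^*\rangle\le2n\sqrt J$. So for some $t\le J$,
\[
\bar\phi(x^t)-\min\phi\le\langle v^t,x^t-x^*\rangle\le2n/\sqrt J+2n\delta_0\le3\delta/4 .
\]
Some level set of $x^t$ has $\phi$-value at most $\bar\phi(x^t)$. Among all level sets of all iterates, including $\emptyset$, choose one that minimizes $\hat g(S\cup Z)-w(S)$. This loses at most a further $2\delta_0\le\delta/4$.
\end{proof}

\subsection{Missing proofs for finding objects to leave uncleaned}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Every absorbed set is a nonempty subset of $W\setminus Z'$, so a state takes at most $N+1$ passes. A pass takes $N^{O(1)}$ operations, and a state has at most $\ell+2\ell N^2$ children. This gives the bound $N^{O(d)}$. Bit lengths stay polynomial. Indeed, the coefficients $t_P$ are integer combinations of $1$ and the entries of $x$, and the entries of $y^P$ are computed from $P$ without using $x$. So each call to \Grow\ adds polynomially many bits to a common denominator.

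A set output by \Test\ has $1\le|S|\le k$ and $g(S)\le2\lambda|S|+\delta\le3\alpha|S|/k$, so it is good. For an output in Step 1 it suffices to prove $g(Z')\le\rho$. The value $g(Z')$ is the sum of $h(S)$ over all sets $S$ absorbed along the path from the root, each taken at the time of absorption.

A cheap set has $|S|\le k$ and $h(S)\le2\lambda|S|$. It is absorbed only when $|Z'|<k$. So the cheap sets on a path contain fewer than $2k$ objects in total, and they contribute at most $4\lambda k=4\alpha$.

For popular sets, fix one state and consider
\[
\Phi=\sum_{j\in W}\ln\big(1+h(j)/\lambda\big).
\]
We have $0\le\Phi\le m\ln(1+N)\le m\ell$, and no term increases when $Z'$ grows. Every call $\Spread(S,w)$ has $h(S)\le2w|S|$. For seeds this follows from~\eqref{eq:class}, for $S_a$ with $a<\ell$ from near-minimality, and for $S_\ell$ from $h(P)\le|P|$. Also $D\ge\lambda/\alpha\ge1/N$ and $w\ge1/N$, so $N\delta\le Dw/2$. A popular set therefore satisfies
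\[
\sum_{j\in V}I(j,S)\ge Dw|S|-N\delta\ge\frac{Dw|S|}2\ge\frac{D\,h(S)}4 .
\]
Absorbing it lowers $h(j)$ by $I(j,S)$. For $j\in V=V_p$, the term of $j$ in $\Phi$ then drops by at least $I(j,S)/(\lambda+h(j))\ge I(j,S)/(2p)$. So $\Phi$ drops by at least $Dh(S)/(8p)=m\,h(S)/(8\alpha)$. It follows that the popular sets of one state contribute at most $8\ell\alpha$. A path has at most $d$ processed states, so $g(Z')\le4\alpha+8d\ell\alpha\le\rho$.
\end{proof}

In the next two proofs we consider the last pass of a state. Write $F_j=E_j\setminus E_{Z'}$ and $F_S=\bigcup_{j\in S}F_j$. Then $h(S)=\mu(F_S)$, $I(j,S)=\mu(F_j\cap F_S)$, and $\mu(F_R)\le1$. We first discard the part of $F_R$ that is shared by too few objects of $R$.

\begin{lemma}\label{lem:prune}
For every class $V$ there are $R_1\subseteq R\cap V$ and $G\subseteq\Omega$ such that
\begin{enumerate}
\item[(i)] $|R_1|\ge|R\cap V|/2$;
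\item[(ii)] $\mu(F_j\setminus G)\le\lambda/4$ for all $j\in R_1$;
\item[(iii)] $\sum_{j\in R_1}\min\{\lambda,\mu(F_j\cap B)\}\ge\sigma(V)\mu(B)/8$ for all $B\subseteq G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $G=F_{R\cap V}$. At all times let $R_1$ consist of the $j\in R\cap V$ with $\mu(F_j\setminus G)\le\lambda/4$. While some $B\subseteq G$ violates (iii), charge $\min\{\lambda,\mu(F_j\cap B)\}$ to each $j\in R_1$, and remove $B$ from $G$. A violating set is nonempty, so the process ends, and then (ii) and (iii) hold.

The removed sets are disjoint and have total measure at most $1$. So the total charge is at most $\sigma(V)/8=\lambda|R\cap V|/8$. When an object $j$ leaves $R_1$, its charge is at least $\min\{\lambda,\mu(F_j\setminus G)\}>\lambda/4$. Hence at most $|R\cap V|/2$ objects leave.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
In the last pass $|Z'|<k$, so~\eqref{eq:test} gives $\sigma(Z')\le1\le\sigma(W)/2$. There are at most $\ell$ classes, and so some class $V=V_p$ has $\sigma(V)\ge\sigma(W)/(2\ell)=32\ell\beta$. Take $R_1$ and $G$ from Lemma~\ref{lem:prune}. We prove the lower bound with $R_1$ in place of $R\cap V$. Recall that nothing is absorbed in this pass.

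\emph{The first vector.} For every seed, $x^1(V)\le D$. The function $\chi=\sum_{j\in R_1}\mathbf 1_{F_j}$ is supported on a set of measure at most $1$. By Cauchy--Schwarz and~\eqref{eq:class},
\[
\sum_{i,j\in R_1}\mu(F_i\cap F_j)=\int\chi^2\,d\mu\ge\Big(\int\chi\,d\mu\Big)^2\ge\frac{|R_1|^2p^2}{16}.
\]
So some $i\in R_1$ has $\sum_{j\in R_1}\mu(F_i\cap F_j)\ge|R_1|p^2/16$. Take this $i$ as the seed. Since $\mu(F_i\cap F_j)\le p$, we have $x^1_j\ge\mu(F_i\cap F_j)/p$. By (i),
\[
\lambda\,x^1(R_1)\ge\lambda|R_1|p/16\ge\sigma(V)p/32\ge p\beta .
\]

\emph{The later vectors.} It suffices to show that every set $P$ handled by \Grow\ satisfies
\begin{equation}\label{eq:grow}
y^P(V)\le D|P|\qquad\text{and}\qquad y^P(R_1)\ge\beta|P\cap R_1| .
\end{equation}
Averaging~\eqref{eq:grow} with the weights $t_P$ gives $x^{r+1}(V)\le Dx^r(V)$ and $x^{r+1}(R_1)\ge\beta x^r(R_1)$, and the lemma follows by induction.

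Let $z^a=\Spread(S_a,\lambda_a)$. Then $z^a(V)\le D|S_a|\le D|P|$, which gives the first inequality. For the second, put $Q_a=R_1\cap(S_a\setminus S_{a-1})$ for $1\le a\le\ell$. Since $S_0=\emptyset$ and $S_\ell=P$, these sets cover $P\cap R_1$, whether or not the $S_a$ are nested.

Suppose $Q_a\ne\emptyset$. Comparing the near-minimizer $S_{a-1}$ with $S_{a-1}\cup Q_a$ gives
\[
h(Q_a)\ge h(S_{a-1}\cup Q_a)-h(S_{a-1})\ge\lambda_{a-1}|Q_a|-\delta .
\]
Let $B=F_{Q_a}\cap G$. By (ii) and $\delta\le\lambda/4$,
\[
\mu(B)\ge\lambda_{a-1}|Q_a|-\delta-\lambda|Q_a|/4\ge\lambda_{a-1}|Q_a|/2=\lambda_a|Q_a|/4 .
\]
Since $B\subseteq F_{S_a}$ and $\lambda_a\ge\lambda$, we have $z^a_j\ge\min\{\lambda,\mu(F_j\cap B)\}/\lambda_a$ for all $j\in V$. By (iii),
\[
z^a(R_1)\ge\frac{\sigma(V)\mu(B)}{8\lambda_a}\ge\frac{\sigma(V)|Q_a|}{32}\ge\ell\beta|Q_a| .
\]
The bound $z^a(R_1)\ge\ell\beta|Q_a|$ is trivial when $Q_a=\emptyset$. Averaging it over $a$ proves~\eqref{eq:grow}.
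\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
In both parts the state $(W,Z)$ has $\sigma(W)\ge2$. Take $\beta$, the class $V=V_p$, and the seed from Lemma~\ref{lem:growth}. Note that $\beta\le\alpha$. Put $\bar p=\max\{p,1/\alpha\}$. By~\eqref{eq:class} and $h(i)\le g(i\mid Z)$, every child $(W',Z')$ with $W'\subseteq V$ satisfies
\begin{equation}\label{eq:pi}
\pi(W',Z')\le\bar p\le4\pi(W,Z).
\end{equation}

Suppose that $x^r$ is computed. Apply~\eqref{eq:harmonic} to its entries on $R\cap V$, and let $\theta=v_u\in(0,1]$. The set $W_r=\{j\in V:x^r_j\ge\theta\}$ defines a child. By Lemma~\ref{lem:growth} it satisfies $\theta\sigma(W_r)\ge p\beta^r/\ell$ and $\theta|W_r|\le D^r$. Hence
\begin{equation}\label{eq:child}
\sigma(W_r)\ge\frac{p\beta^r}{\ell},\qquad
\frac{\sigma(W_r)}{|W_r|}\ge\frac{p\beta^r}{\ell D^r},\qquad
\Psi(W_r,Z')\ge\frac{\alpha p^2}{\ell^2\bar p}\Big(\frac{\beta^2}{D}\Big)^{r}.
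\end{equation}
The third bound follows from the product of the first two and~\eqref{eq:pi}.

(a) At the root, $\beta=\alpha/(64\ell^2)$ and $D\le Np/\alpha$. Suppose first that $p\beta\ge2\ell$. Then $p\ge1/\alpha$, so $\bar p=p$. By~\eqref{eq:child}, $\sigma(W_1)\ge2$ and
\[
\Psi(W_1,Z')\ge\frac{\alpha^2\beta^2}{\ell^2N}=\frac{\alpha^4}{2^{12}\ell^6N}.
\]
Otherwise $\bar p\le2^7\ell^3/\alpha$. Then the child $(V,Z')$ has $\sigma(V)\ge\alpha/(2\ell)\ge2$ and
\[
\Psi(V,Z')\ge\frac{\alpha\,(\alpha/(2\ell))^2}{N\bar p}\ge\frac{\alpha^4}{2^9\ell^5N}.
\]
Since $\alpha^4\ge2^{40}\ell^{16}N^{1+4\epsilon}$, the score is at least $\Gamma N^{4\epsilon}$ in both cases.

(b) Put $\psi=\Psi/(2^{14}\ell^4)$. Since $\Psi\ge\Gamma$, we have $\psi\ge4\ell^2$. By the definitions and~\eqref{eq:pi},
\begin{equation}\label{eq:ratio}
\frac{\beta^2}{D}=\frac{\alpha\,\sigma(W)^2}{2^{12}\ell^4mp}=\frac{\Psi\,\pi(W,Z)}{2^{12}\ell^4p}\ge\frac{\psi\bar p}{p}\ge\psi .
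\end{equation}
The set $W$ is tested and $\sigma(W)\ge2$, so $m>k$ by~\eqref{eq:test}. Thus $D\ge m\lambda/\alpha>1$, and~\eqref{eq:ratio} gives $\beta\ge2$. Let $r$ be the least positive integer with $p\beta^r\ge2\ell$. Then $r\le2\ell$, because $p\,2^{2\ell}\ge\lambda_\ell2^\ell\ge2\ell$.

We claim that $r\ge2$. If $r=1$, then~\eqref{eq:child} and~\eqref{eq:ratio} give $\sigma(W_1)\ge2$ and
\[
\frac{\sigma(W_1)}{|W_1|}\ge\frac{p\beta}{\ell D}\ge\frac{\lambda\psi}{\ell\beta}\ge\frac{2\lambda}{\alpha}=\frac2k .
\]
Averaging these two lower bounds on $\sigma(W_1)$ gives $\sigma(W_1)\ge1+|W_1|/k$, contrary to~\eqref{eq:test}.

Next we check that $x^r$ is computed. By the minimality of $r$ we have $\beta^{r-1}<2\ell/p$. By~\eqref{eq:ratio}, $D\le\beta^2\cdot p/(\psi\bar p)$, where the second factor is at most $1$. So for $1\le r'<r$,
\[
D^{r'}\le D^{r-1}\le\beta^{2(r-1)}\frac{p}{\psi\bar p}<\frac{4\ell^2}{\psi\,p\,\bar p}\le\frac{\alpha}{\lambda}=k .
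\]
By Lemma~\ref{lem:growth}, the loop in Step 3 therefore does not stop before $x^r$.

Finally, \eqref{eq:child} gives $\sigma(W_r)\ge2$. Together with~\eqref{eq:ratio} and $r\ge2$, it also gives
\[
\Psi(W_r,Z')\ge\frac{\alpha p^2}{\ell^2\bar p}\Big(\frac{\psi\bar p}{p}\Big)^2=\frac{\alpha\bar p\,\psi^2}{\ell^2}\ge\frac{\psi^2}{\ell^2}=\frac{\Psi^2}{\Gamma}\ge\Gamma .\qedhere
\]
\end{proof}

\subsection{Missing proofs for general query functions and costs}

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
We describe the algorithm assuming $\tau\ge\OPT$. For other $\tau$, it returns $\emptyset$ if the first stage leaves more than $N$ objects, if a round finds no set, or if the result exceeds the budget.

Let $T^*$ be an optimal solution and $R^*=\Objs\setminus T^*$, so that $g(R^*)\le\tau$. We start from $T=\Objs$ and delete sets from $T$. By subadditivity, the final $\EV(T)$ is at most the sum of their $g$-values.

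\emph{Reducing to $N$ objects.} Delete a near-minimizer $S^\circ$ of $g(S)-(\tau/C)c(S)$ over all $S\subseteq\Objs$. Comparison with $R^*$ gives
\[
g(S^\circ)+(\tau/C)\,c(T)\le g(R^*)+(\tau/C)\,c(T^*)+\delta\le3\tau .
\]
So $g(S^\circ)\le3\tau$ and $c(T)\le3C$. Any $b+1$ objects cost more than $C$ in total, and hence $|T|\le3b+2=N$.

\emph{Creating slack.} Let $L=\{i\in T:\tilde g(i)\le2\tau\}$, which contains $R^*\cap T$. If $\tilde g(L)\le2\tau$, return $T\setminus L$. This set lies in $T^*$, so it is within budget, and its expected variance is at most $5\tau$.

Otherwise sort $L$ by nonincreasing cost, and delete from $T$ the shortest prefix $\Pi$ with $\tilde g(\Pi)>2\tau$. Then $\tau<g(\Pi)\le4\tau$. In particular $\Pi\not\subseteq R^*$, so $\Pi$ contains an object of $T^*$. Let $\gamma$ be the smallest cost in $\Pi$. From now on $c(T\cap T^*)\le C-\gamma$, and every object of $R^*\cap T$ costs at most $\gamma$. So the quantity $M=c(T)-C+\gamma$ always satisfies
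\begin{equation}\label{eq:deficit}
M\le c(R^*\cap T)\le N\gamma .
\end{equation}

\emph{Meeting the budget.} While $c(T)>C$, that is, while $M>\gamma$, perform the following round. For $k=1,\dots,N$ let
\[
U_k=\{i\in L\cap T:c_i\ge M/(k\ell)\},
\]
and if $|U_k|\ge k$, run \Search\ with the function $g/(2\tau)$, the ground set $U_k$, and the parameter $k$. Delete from $T$ the first set $S$ that is output. The requirements of \Search\ hold, since $g(i)\le2\tau$ on $L$ and $\delta/(2\tau)\le N^{-3}/2$.

By~\eqref{eq:deficit} and~\eqref{eq:harmonic}, for some $k$ the $k$ most expensive objects of $R^*\cap T$ lie in $U_k$. By Lemma~\ref{lem:search}, the round therefore finds a set. There are at most $N$ rounds. By Lemma~\ref{lem:sound} and the definition of $U_k$, the deleted set satisfies
\[
g(S)\le2\tau\rho\,\frac{|S|}{k}\le2\tau\rho\min\Big\{1,\frac{\ell\,c(S)}{M}\Big\}.
\]
In each round but the last, $M$ drops to $M'=M-c(S)>\gamma$, and $c(S)/M\le\ln(M/M')$. If any round takes place, then $\gamma>0$ by~\eqref{eq:deficit}, and these logarithms sum to at most $\ln N\le\ell$. For the last round we use $g(S)\le2\tau\rho$. Altogether,
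\[
\EV(T)\le(3+4+2\rho\ell^2+2\rho)\tau\le3\rho\ell^2\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $0$-access to $g$, and $b$ is found by sorting the costs. If $\{i:g(i)>0\}$ is within budget, we clean it and obtain expected variance $0$. This covers the case $\OPT=0$.

Otherwise, let $i^*$ maximize $g(i)$ over the objects that an optimal solution leaves uncleaned. Then $0<g(i^*)\le\OPT\le n\,g(i^*)$. Apply Lemma~\ref{lem:costs}, with $\epsilon/2$ in place of $\epsilon$, to every $\tau=2^ag(i)$ with $g(i)>0$ and $0\le a\le\lceil\log_2n\rceil$. Return the best result. One of these values lies in $[\OPT,2\OPT]$, so the ratio is at most $2\rho^*=O(b^{1/4+\epsilon})$. The time bound follows from $N=3b+2$ and $d=O(\log(1/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Again use $\epsilon/2$ in place of $\epsilon$. Put $\tau_0=\eta/(2\rho^*)$ and $\delta=\tau_0/N^3$, and obtain $\delta$-access from Lemma~\ref{lem:sample}. Apply Lemma~\ref{lem:costs} to $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, up to the first value that is at least $1$. Since $\OPT\le1$, one of these values lies between $\OPT$ and $\max\{2\OPT,\tau_0\}$. Return the result with the smallest $\tilde g(\Objs\setminus T)$. Its expected variance is at most $2\rho^*\OPT+\rho^*\tau_0+\delta\le2\rho^*\OPT+\eta$.
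\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $A_1,\dots,A_n$ and $k$ be an instance of Minimum $k$-Union with sets of constant size. Let $X_i$ be uniform on $\{0,\dots,2^{|A_i|}-1\}$, and read its bits as independent signs $X_{i,e}\in\{-1,1\}$, one for each $e\in A_i$. Take unit costs, the budget $C=n-k$, and
\[
f(\X)=\sum_{e\in A_1\cup\dots\cup A_n}\ \prod_{i:\,e\in A_i}X_{i,e}.
\]
Distinct terms use disjoint signs, so they are independent given $\X_T$. The term of $e$ has conditional variance $1$ if $e\in A_i$ for some $i\notin T$, and $0$ otherwise. Hence $\EV(T)=\big|\bigcup_{i\notin T}A_i\big|$, which is computable in polynomial time. A set $T$ is within budget exactly when it omits at least $k$ objects. So the two problems have the same optimum, and any $k$ objects omitted by $T$ give a union of size at most $\EV(T)$. The theorem now follows from the result of~\cite{CDM} stated in Section~\ref{sec:general}.
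\end{proof}

\end{document}
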